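# Average Testing and the Worst Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under average testing, a player repeats a block of $k$ actions as long as it pays more than her average payoff plus $\varepsilon$, and otherwise draws a new block. Arieli and Babichenko showed that with long blocks this rule is nearly efficient in generic two-player games. We show that just outside their setting it can select nearly the worst outcome, for all block lengths at once.

For each small $\varepsilon$ we construct an open set of four-player games in which one profile pays everybody almost the maximum, yet almost surely everybody ends up with almost the minimum. The same collapse has positive probability in an open set of three-player games with common interests. For two players we determine which finitely supported payoff shocks preserve near-efficiency at small scales: exactly those with a realization that is worst for both players.

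## 1 Introduction

A satisficing player keeps what works and abandons what does not. Arieli and Babichenko [1] proved that this is enough for two players to reach efficiency. Their rule, *average testing*, sets the aspiration level at the average past payoff plus a margin $\varepsilon$, and is applied to blocks of $k$ periods. In every generic two-player game, if $k$ is large, the average payoff converges almost surely to the $3\varepsilon$-neighborhood of the Pareto boundary. We ask: *how much of this guarantee survives one more player, or a little noise?*

The only negative result we know of is the three-player example in [1, Remark 2]. There each pair of players can secure a high payoff at the expense of the third, the pairs take turns, and the average is infinitely often far from the boundary. This leaves room for several weaker guarantees. The average might return to the boundary infinitely often. The players might keep a fixed share of the surplus. Efficiency might hold when interests are common, or when the third player has almost no influence.

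We show that none of these holds in general, even for generic games and arbitrarily long blocks.

- With four players and any small margin, there is an open set of games, depending on the margin, in which all payoffs are almost surely near $0$ from some time on. In these games all payoffs could be near $1$.
- With three players, this happens with positive probability in an open set of common-interest games in which the third player has arbitrarily little influence.
- With two players, it can be caused, again with positive probability, by an arbitrarily small bet between them on a coin toss.

The last result has a converse. If finitely supported shocks have a realization that is worst for both players, as independent shocks do, then near-efficiency is preserved.

The proof in [1] uses long blocks to exclude *loops*, closed sets of profiles at which the players are never all unsatisfied. Traps of this kind appear in Hart and Mas-Colell [6]. Our games contain a loop for aspirations in a window of width $O(1/k)$. One might expect so narrow a window to be irrelevant, but the average payoffs stabilize inside it. We borrow from the example in [1] the idea of coalitions that displace one another, and use it to lead the play down to this window.

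Efficiency of aspiration learning in $2\times2$ games was studied by Karandikar, Mookherjee, Ray and Vega-Redondo [7] and by Cho and Matsui [5]. For many players, Chasparis, Arapostathis and Shamma [4] obtain efficiency in coordination games, using perturbed aspirations with fading memory. Marden, Young and Pao [8] maximize welfare in interdependent games by a rule with moods and experiments.

Recently, Shah and Marden [9] showed that completely uncoupled welfare maximization is fragile when one player deviates from the rule, for instance by playing at random. In our examples nobody deviates, the random influence is arbitrarily small, and every player loses almost everything.

Section 2 states the results. Section 3 presents the games and the plan of the proofs, and Section 4 contains remarks. The proofs are in Section 5.

## 2 Formal Treatment

Consider a finite game with action sets $A^i$ and payoffs in $[0,1]$. Games with given action sets form a subset of a Euclidean space, and "open" refers to this space.

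A *block* of player $i$ is an element of $S^i=(A^i)^k$, and $S=\prod_iS^i$. At each *time* $t=1,2,\dots$ the players play a block, which lasts $k$ *periods*. Let $u^i_t$ be the mean payoff of player $i$ over these periods, and set
$$x^i_t=\frac1t\sum_{r\le t}u^i_r,\qquad z^i_t=x^i_t+\varepsilon .$$
Player $i$ is *satisfied* at time $t$ if $u^i_t>z^i_t$. Under $AT(k,\varepsilon)$ a satisfied player repeats her block. An unsatisfied player draws her next block uniformly, independently of everything else. The first blocks are also drawn uniformly.

**Definition 1.** Fix $\delta\in(0,1/10]$. The play *collapses* if from some time on every player gets at most $\delta$ in every period. A game is *rich* if some action profile pays every player at least $1-\delta$. As in [2], a game has *common interests* if one payoff vector is strictly best for all players.

Our main result is the following.

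**Theorem 2.** There is $\varepsilon_0(\delta)>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$ there is a nonempty open set of rich four-player games in which, for every $k\ge1$, the play of $AT(k,\varepsilon)$ collapses almost surely.

Thus every player loses at least $1-2\delta$ out of a payoff range of $1$.

**Theorem 3.** For every $\sigma\in(0,\delta^2/800]$ there is a nonempty open set of rich three-player games with common interests such that:

1. the action of player 3 changes no payoff by more than $2\sigma$;
2. for every $k\ge1$ and $\varepsilon\in(0,\delta^2/400]$, the play of $AT(k,\varepsilon)$ collapses with positive probability.

Now let $\nu$ be a finitely supported distribution on $[-1,1]^2$. In a two-player game *with shocks of scale $\sigma$*, the vector $\sigma\xi$ is added to the payoffs in each period, where $\xi\sim\nu$ is drawn independently. A *least element* of the support is a point of the support that minimizes both coordinates.

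Following [1], a two-player game is *generic* if different profiles give each player different payoffs and no three payoff vectors are collinear. We assume that each player has at least two actions. Let $F$ be the convex hull of the payoff vectors without shocks, and let
$$\operatorname{gap}(x)=\max_{y\in F}\min_i\,(y^i-x^i).$$

**Theorem 4.**

(a) Suppose the support of $\nu$ has a least element. For every generic two-player game there is $k_0$ such that, for all $k\ge k_0$, $\varepsilon\in(0,1]$ and $\sigma\in(0,1/2]$, almost surely
$$\limsup_t\ \operatorname{gap}(x_t)\le\varepsilon+\sigma+1/k .$$

(b) Suppose it has no least element. Then there is a nonempty open set of rich two-player games with common interests in which, for all $k\ge1$, $\varepsilon\in(0,\delta^2/400]$ and $\sigma\in(0,\delta^2/800]$, the play collapses with positive probability.

## 3 Informal Sketch of the Proof

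### 3.1 The Games

Put $v=\delta/2$ and $\rho=v^2/100$. In the three examples $\varepsilon\le\rho$.

Each example has two *teams* $T_1,T_2$, a source of shocks, and two disjoint sets of shocks $\Omega_1,\Omega_2$. Every team member has $m$ actions, which include $h$, $g$ and $o$. A team is *home* in a period if all its members play $h$, and *away* otherwise. A player *idles* if she plays $o$ throughout a block.

**The games $\Gamma_2$** (Theorem 4(b)). Let $T_j=\{j\}$, and let $\Omega_j$ be the set of support points that minimize coordinate $j$. These sets are disjoint. Put $\pi=\min_j\nu(\Omega_j)\le1/2$ and $m=\lceil64/\pi^2\rceil$.

The base payoffs form a stag hunt. Action $h$ pays $v$, action $g$ pays $1-v$ if both choose it, and all other payoffs are $0$. Add to each payoff a number in $(0,\rho/2)$, in such a way that $h$ pays strictly less against $h$ than against any other action.

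In the other two examples the last player is a *bystander* with actions $1$ and $2$. The bystander's action serves as the shock. We take $\Omega_j=\{j\}$, $\pi=1/2$ and $m=256$.

**The games $\Gamma_3$** (Theorem 3). Again $T_j=\{j\}$. The base payoffs are as follows.

- At $(g,g)$ everybody gets $1-v$, plus $\sigma$ if the shock is $1$.
- At $(h,h)$ with shock $j$, player $j$ gets $v$, the other team gets $v+\sigma$, and the bystander gets $0$.
- If exactly one team is home, it gets $3v/2+\sigma$, the other gets $0$, and the bystander gets $v$.
- Otherwise everybody gets $0$.

Add to each payoff any number in $(0,\eta)$, where $\eta=\sigma/20$.

**The games $\Gamma_4$** (Theorem 2). Let $T_1=\{1\}$ and $T_2=\{2,3\}$, and name two more actions $b$ and $c$. Put $H=1-v$, $\kappa=v^3/32$ and $\varepsilon_0=v^6/2^{13}$. The base payoffs are:

| Outcome | Base payoffs |
|---|---|
| $G$: players 1, 2 and 3 play $g$ | $H-v$ to all four |
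| $B$: players 1 and 3 play $b$ | $(H-\kappa,\ 0,\ H,\ 0)$ |
| $C$: players 1 and 2 play $c$ | $(H,\ v/2,\ 0,\ 0)$ |
| anything else | $v$ to each member of a team that is home, $0$ to all others |

The *punishing action* of a player in $\{1,2,3\}$ is $o$, except that for player 1 it is $h$ when $T_2$ is home. With brackets denoting indicators, let
$$
\begin{aligned}
N^1&=1+[\text{shock}\ne1]+[T_2\text{ is away}],\qquad N^4=1,\\
N^i&=1+[\text{shock}\ne2]+\#\{j\in\{1,2,3\}\setminus\{i\}: j\text{ does not play her punishing action}\}\quad(i=2,3).
\end{aligned}
$$
Add to the base payoff of player $i$ any number at distance less than $\varepsilon/20$ from $\varepsilon N^i/5$. All these additions lie in $(0,\varepsilon)$.

Each of the three families is open and consists of rich games. The games $\Gamma_2$ and $\Gamma_3$ have common interests, and $\Gamma_3$ satisfies part 1 of Theorem 3.

### 3.2 The Relay

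For $i\in T_j$, let $v^i$ be the lowest payoff of $i$, shocks included, in a period in which $T_j$ is home. In all three families, *$v^i$ is attained exactly when both teams are home and the shock lies in $\Omega_j$.*

**Definition 5.** A team is *on guard* at time $t$ if it is home in all $k$ periods. It is *unsatisfied* if one of its members is. Its *excess* is
$$e_j(t)=\max_{i\in T_j}(z^i_t-v^i).$$
Let $R$ be the event that at every sufficiently late time some team is on guard.

On $R$ the play collapses. Fix $\gamma>0$ with $\gamma\le\varepsilon$ and $k\gamma\le v/4$, such that $k\gamma$ is at most every positive difference between two one-period payoffs of a player, shocks included. In $\Gamma_3$ require also $\gamma\le\eta$.

A statement about the play after time $t_0$ holds *with high probability* (w.h.p.) if its conditional probability tends to $1$ as $t_0\to\infty$, uniformly over the histories in question. Constants may depend on the game, the shocks, $k$ and $\varepsilon$, but never on the time.

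**Proposition 6.** Suppose that at time $t_0$ some team is on guard and $|e_1|,|e_2|\le\gamma/10$. In $\Gamma_3$ suppose also that
$$x^1+x^2+x^3/2\ge2v+\sigma. \tag{1}$$
Then w.h.p. some team is on guard at every later time.

The reason is that a team on guard with a small excess is disappointed only when the other team is also on guard and all $k$ shocks go against it. The same shocks satisfy the other team. So the teams leave one at a time, and neither can leave until the other has returned.

The excesses stay small by feedback. A negative excess rises, because the team stays on guard. A positive excess sets off long and costly searches, which pull the averages down.

Theorems 3 and 4(b) follow once we exhibit a history that leads to the situation of Proposition 6.

### 3.3 The Descent

For Theorem 2 the play must reach the relay from everywhere. The next three lemmas concern $\Gamma_4$. Write $\mathcal F_t$ for the history through time $t$.

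**Lemma 7.** There is $q>0$ such that $\mathbb P(R\mid\mathcal F_t)\ge q$ whenever $t$ is large and all four players are unsatisfied.

Outcome $B$ impoverishes player 2. She then accepts a small payoff in $C$, which impoverishes player 3. These two then settle for staying home, which impoverishes player 1.

**Lemma 8.** There is $q'>0$ such that $\mathbb P(R\mid\mathcal F_t)\ge q'$ whenever $t$ is large, players 2 and 3 are unsatisfied, and $e_1(t)\ge-\gamma/20$.

Here players 2 and 3 go on guard. Either some team is on guard forever after, or all four players can be made unsatisfied.

**Lemma 9.** Almost surely, players 2 and 3 are simultaneously unsatisfied infinitely often.

Otherwise players 1, 2 and 3 would search one at a time, and the punishing actions would force $x^2_t+x^3_t$ to grow without bound.

### 3.4 A Common Worst Shock

If one shock is worst for both players, a run of that shock reproduces the game without shocks. We can then use the no-loop result of [1].

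In a two-player game let $u(s)$ be the payoff vector of $s\in S$ without shocks. For $y\in\mathbb R^2$, let $\mathbb P_y$ be the Markov chain on $S$ in which player $i$ keeps her block if $u^i(s)>y^i$, and redraws it otherwise.

**Proposition 10** ([1, Proposition 8]). For every generic two-player game there is $k_0$ such that the following holds for $k\ge k_0$. If $y\in F$ gives each player at least her pure maxmin payoff, then every minimal invariant set of $\mathbb P_y$ is a singleton or all of $S$.

## 4 Remarks

1. **Genericity.** An open set of games survives the removal of any null set, so no genericity assumption excludes the examples. None of the open sets depends on $k$. Only the one in Theorem 2 depends on $\varepsilon$.

2. **Probabilities and times.** The probabilities in Theorems 3 and 4(b) depend on the parameters and may be very small. Theorem 2 is asymptotic and gives no useful bound on the time of collapse.

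3. **Three players.** We do not know whether collapse can have probability one, for all $k$, on an open set of rich three-player games.

4. **Other noise.** Theorem 4 concerns finitely supported shocks to payoffs. It does not cover continuous shocks, or the random margins of [1, Remark 5].

## 5 The Formal Proof

### 5.1 Preliminaries

Each player's payoffs lie in an interval of length $2$, so $|z^i_t-z^i_{t-1}|\le2/t$. Since $(t-1)(x^i_t-x^i_{t-1})=u^i_t-x^i_t$, the aspiration rises by more than $\varepsilon/t$ at a time $t$ when $i$ is satisfied. Hence every player is unsatisfied infinitely often.

To *steer* the play is to prescribe a bounded number of steps in which satisfied players keep their blocks. Unsatisfied players may be assigned any blocks, including their current ones, and exogenous shocks may be prescribed. Any such continuation has probability at least a positive constant. Players whom we do not mention keep their blocks.

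The first lemma is a quantitative form of [1, Lemmas 10 and 11].

**Lemma 11.** W.h.p. the following holds for all $t_0\le r\le t$, all $i$ and all $y$. If some fixed block would have paid $i$ at least $y$ at every time in $(r,t]$, then
$$z^i_t\ge\min(z^i_r,y)-5/\sqrt t .$$
In particular, if a block always guarantees $y$, then almost surely $z^i_t\ge y-5/\sqrt t$ for all large $t$.

*Proof.* By a union bound, w.h.p. for every $l\ge t_0$ the first $\lceil\sqrt l\rceil$ draws of each player after time $l$ include all her blocks.

Let $l$ be the last time in $[r,t]$ with $z^i_l\ge\min(z^i_r,y)$. If $i$ plays the given block in $(l,t]$, she stays satisfied through $t$. So she is unsatisfied at most $\sqrt l+1$ times in $(l,t]$, and these times lower $z^i$ by at most $3/\sqrt l$ in total. Moreover $t<2l$, since otherwise the satisfied times in $(l,2l]$ would more than restore this loss. This gives the inequality.

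For the last claim, note that $z^i_r\ge y$ infinitely often. Otherwise $i$ would eventually draw the block and stay satisfied forever. ∎

**Lemma 12.** Let $(W_t)$ be adapted with bounded increments. Fix $L$ and $\theta>0$, and put $d_t=\mathbb E[W_{t+L}-W_t\mid\mathcal F_t]/L$. W.h.p., for all $t_0\le r<t$,
$$W_t-W_r\le\sum_{r\le l<t}d_l+\theta t .$$

*Proof.* Along each residue class modulo $L$, the variables $(W_{l+L}-W_l)/L-d_l$ are bounded martingale differences. By Azuma's inequality [3], their sum over $[r,t)$ exceeds $\theta t/2$ with probability exponentially small in $t$. Take a union bound over $r$ and $t$, and use $\sum_{r\le l<t}(W_{l+L}-W_l)/L=W_t-W_r+O(1)$. ∎

### 5.2 Proof of Proposition 6

In all three families $|v^i-v|\le\rho$. In one period, a team member gets at most $v+\rho$ if both teams are home, at most $3v/2+\rho$ if only her own is, and at most $\rho$ if only the other is. Together with the choice of $\gamma$, this gives three facts for $i\in T_j$.

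- **(F1)** Suppose $T_j$ is on guard. If the other team is also on guard and all $k$ shocks lie in $\Omega_j$, then $u^i_t=v^i$. Otherwise $u^i_t\ge v^i+\gamma$.
- **(F2)** If only the other team is on guard and all shocks lie in $\Omega_j$, then $u^i_t\le v^i-\gamma$.
- **(F3)** If the other team is on guard and $T_j$ is home in at most half of the periods, then $u^i_t\le v/2+\rho\le v^i-\gamma$.

Say that the next shocks are *fresh* if they are exogenous or the bystander is unsatisfied. Fresh shocks all lie in a given $\Omega_j$ with probability at least $\pi^k$. Call a time *regular* if some team is on guard and, in addition, either the next shocks are fresh or a team that is off guard is unsatisfied.

In $\Gamma_2$ every time with a team on guard is regular. The same holds in $\Gamma_4$, where the bystander then gets less than $\varepsilon$.

In $\Gamma_3$ such a time is regular provided (1) holds and $|e_1|,|e_2|<\gamma$. Indeed, then $x^1,x^2<v+2\eta$, so $x^3>2\sigma-8\eta$. Let $f$ be the fraction of periods in which a team is away. If the bystander is satisfied, then $vf>2\sigma-9\eta>0$. So some player $j$ is off guard, and she gets less than
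$$(1-f)(v+\sigma)+\eta<v-\sigma+10\eta=v-10\eta<z^j .$$
Also, (1) persists as long as some team is on guard, because the payoff vector of every such period satisfies it.

**Lemma 13.** Suppose $e_j(t_0)\ge-\gamma/10$. W.h.p., $e_j(t)\ge-\gamma/9$ for every $t\ge t_0$ such that all times in $[t_0,t)$ are regular.

*Proof.* If $T_j$ is on guard at $t$ and $e_j(t)<0$, then all its members are satisfied, so $e_j(t)>e_j(t-1)$. It therefore suffices to consider the maximal intervals during which $T_j$ is off guard.

Such an interval starts at $r=t_0$, or at a time $r$ with $e_j(r-1)\ge0$, by (F1). During its first $\sqrt r+4$ steps we thus have $e_j\ge-\gamma/9$.

From a regular time in this stretch, we can steer $T_j$ back on guard in at most three steps while the other team stays on guard:

1. If $T_j$ is satisfied, the shocks are fresh, and we use (F2) to make it unsatisfied.
2. If $T_j$ has two members, an unsatisfied one idles. Both then get less than $\varepsilon$ and are unsatisfied.
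3. All members of $T_j$ draw $h^k$.

Hence the probability that the interval begins with more than $\sqrt r$ regular times is exponentially small in $\sqrt r$. Sum over $r\ge t_0$. ∎

Call a block *full* if each team is home in more than half of its periods. Put $L=\lceil8\pi^{-k}\rceil$.

**Lemma 14.** Suppose that, given $\mathcal F_t$, the following are certain throughout $[t,t+L]$: every time is regular, a team that is off guard has excess above $-\gamma$, and one fixed team has nonnegative excess. Then the expected fraction of full blocks in $(t,t+L]$ is at most $1/2$.

*Proof.* If a team member redraws, the next block is full with probability at most
$$p=2^km^{-k/2}\le\pi^k/4\le1/8 .$$
By (F3), a block that is not full leaves a team unsatisfied.

If both teams are satisfied, they repeat their blocks under fresh shocks. Then with probability at least $\pi^k$ a team becomes unsatisfied. This follows from (F2) if a team is off guard, and from (F1) otherwise.

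Let $n_l$ be the probability that both teams are satisfied at $t+l$. We have shown that $n_{l+1}\le p+(1-\pi^k)n_l$, so $n_l\le1/4+(1-\pi^k)^l$. The block at $t+l+1$ is full with probability at most $n_l+p$. The average of this over $0\le l<L$ is at most $1/4+1/8+1/8$. ∎

*Proof of Proposition 6.* Suppose some team is on guard and $|e_1|,|e_2|<\gamma$. By (F1), a team $T_j$ on guard can be unsatisfied only if both teams are on guard and all shocks lie in $\Omega_j$. In that case the other team is satisfied, since $\Omega_1\cap\Omega_2=\emptyset$. So some team is on guard at the next time.

Let $\tau$ be the first time after $t_0$ at which some $|e_j|\ge\gamma/2$. It suffices to show that $\tau=\infty$ w.h.p. For $t_0\le t<\tau$, it is certain that all times in $[t,t+L]$ are regular and have $|e_1|,|e_2|<\gamma$. By Lemma 13, w.h.p. both excesses are at least $-\gamma/9$ through time $\tau$.

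Fix $i\in T_1$ and $i'\in T_2$, and let
$$W_t=t\,(z^i_t-v^i+z^{i'}_t-v^{i'}).$$
Its increment is $u^i_t+u^{i'}_t-v^i-v^{i'}+2\varepsilon$. When some team is on guard this is at most $6\rho$, and it is at most $6\rho-v/4$ if the block is not full.

If $t<\tau$ and $W_t>\gamma t/5$, then one excess is above $\gamma/10$ and stays positive for $L$ steps. Lemma 14 gives $d_t\le6\rho-v/8<0$.

Given $t\le\tau$, apply Lemma 12 with $\theta=\gamma/40$ from the last time $r\in[t_0,t]$ with $W_r\le\gamma r/5$. Such a time exists, since $t_0$ is one. We get $W_t\le\gamma t/5+O(1)+\gamma t/40\le\gamma t/4$.

Thus w.h.p. $e_1+e_2\le\gamma/4$ through time $\tau$. Each excess then lies in $[-\gamma/9,\ \gamma/4+\gamma/9]$, which is incompatible with $\tau<\infty$. ∎

### 5.3 Proof of Theorems 3 and 4(b)

It suffices to find arbitrarily long histories of positive probability that end in the situation of Proposition 6.

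Hold the shock fixed. Let $P_g,P_1,P_2,P_0$ be the payoffs to players 1 and 2 at $(g,g)$, $(h,o)$, $(o,h)$ and $(o,o)$, respectively. Let $P_*=(v^1-\varepsilon,v^2-\varepsilon)$, and write $Q_\bullet=P_\bullet-P_0$.

Both coordinates of $Q_*$ are within $3\rho$ of $v$, so their ratio lies between $(1+v/10)^{-1}$ and $1+v/10$. The ratio of the coordinates of $Q_g+Q_1$ is at least
$$\frac{1-4\rho}{1-v+4\rho}>1+\frac v2,$$
and symmetrically for $Q_g+Q_2$. By continuity,
$$Q_*=\lambda(Q_g+\beta Q_j)$$
for some $j\in\{1,2\}$, $\beta\in[0,1]$ and $\lambda>0$. Comparing coordinates gives $v/2\le\lambda\le2v$.

Take $T$ large, and consider the following history of constant blocks.

1. Play $(g,g)$ for $\lfloor\lambda T\rfloor$ times. Payoffs equal averages.
2. Play the profile of $P_j$ for $\lfloor\beta\lambda T\rfloor$ times. All averages exceed $0.4$ and all payoffs are at most $\delta$.
3. Play $(o,o)$ until time $T$. All averages exceed $v/3$ and all payoffs are at most $\rho$.

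Everybody, including the bystander, is unsatisfied throughout, so this history has positive probability. Let both teams go on guard at $t_0=T+1$.

As $T\to\infty$ we have $(x^1_{t_0},x^2_{t_0})\to P_*$, so both excesses tend to $0$. In $\Gamma_3$ the left side of (1) is at least $2v-2\varepsilon+v/6-o(1)>2v+\sigma$. Proposition 6 gives $\mathbb P(R)>0$. ∎

### 5.4 Proof of Theorem 2

We use two more properties of $\Gamma_4$.

- **(F4)** A player whose base payoff is $0$ throughout a block is unsatisfied. This applies to an idle player, and to the bystander when $G$ does not occur.
- **(F5)** Let $i\in\{2,3\}$ and $j\in\{1,2,3\}\setminus\{i\}$. If $j$ changes to her punishing action from another action, the one-period payoff of $i$ falls by at least $k\gamma$.

Property (F4) holds because payoffs are positive and the additions are below $\varepsilon$. For (F5), if the change takes $T_2$ from home to away, the base payoff of $i$ falls by $v$. In every other case her base payoff does not rise, and $N^i$ falls by one.

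*Proof of Lemma 7.* Let $\alpha_B$ be the past frequency of $B$, and $\alpha_O$ that of all outcomes other than $B$ and $C$. Let $\bar x^i$ be the average base payoff, so that $\bar x^i<x^i<\bar x^i+\varepsilon$. There are three cases.

1. If $\alpha_O\ge v^2/16$, then $\bar x^1,\bar x^3\le H-2\kappa$.
2. If $\alpha_O<v^2/16$ and $\alpha_B\ge v/4$, then $\bar x^1\le H-\kappa v/4$ and $\bar x^2\le v/2-v^2/16$.
3. If $\alpha_O<v^2/16$ and $\alpha_B<v/4$, then $\bar x^1>1/2$ and $\bar x^2,\bar x^3\le2v/3$.

In case 1 steer players 1 and 3 to $b^k$. In case 2 steer players 1 and 2 to $c^k$. Each member of the pair now has a base payoff that exceeds her base average at time $t$ by at least $\mu=\kappa v/4$. While the pair keeps its blocks, this difference at time $r$ is at least $\mu t/r$. Hence the first time $t'>t$ at which one of them is unsatisfied exceeds $\mu t/(2\varepsilon)$.

At $t'+1$ let that member idle, together with the player in $\{1,2,3\}$ outside the pair. By (F4), all four players are now unsatisfied. Outcomes other than the one just played have frequency at most $2t/t'<4\varepsilon/\mu\le v^2/16$. So, with probability bounded below, case 1 leads to case 2 and case 2 leads to case 3.

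In case 3 steer $T_2$ on guard at $t+1$. Let $t'>t$ be the first time with $e_2\ge-\gamma/20$. The team is satisfied during $(t,t')$, so $t'$ is finite and the team is on guard through $t'$. On this interval $e_2(r)<2\varepsilon-vt/(3r)$. Therefore
$$t'>\frac{vt}{9\varepsilon},\qquad |e_2(t')|\le\gamma/10 .$$

Put $W_r=re_1(r)$. While $T_2$ is on guard, its increment is at most $3\rho$, and at most $3\rho-v/2$ if the block is not full. By Lemma 14, $d_r\le3\rho-v/4\le-v/5$ whenever $t<r<t'$ and $e_1(r)>\gamma/20$.

Apply Lemma 12 with $\theta=\gamma/40$. If $e_1>\gamma/20$ held throughout $(t,t']$, we would get
$$0<W_{t'}\le2(t+1)-\frac v5(t'-t-1)+\frac{\gamma t'}{40}<0 .$$
So w.h.p. there is a last time in $(t,t']$ with $e_1\le\gamma/20$. Applying Lemma 12 from that time gives $e_1(t')\le\gamma/10$.

The block $h^k$ guarantees $v^1$ to player 1, and $z^1_t>v^1$. So Lemma 11 gives $e_1(t')\ge-\gamma/10$ w.h.p. Proposition 6 now applies at $t'$. ∎

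*Proof of Lemma 8.* Steer $T_2$ on guard at $t+1$. It stays on guard through the first time $t'\ge t+1$ with $e_2\ge0$, and this time is finite. Let $\tau\ge t'$ be the first time at which no team is both on guard and satisfied. If $\tau=\infty$, then $R$ occurs.

Some team is on guard at every time in $[t+1,\tau]$, so these times are regular. Apply Lemma 13 to $T_1$ from $t+1$ and to $T_2$ from $t'$. W.h.p., either $\tau=\infty$ or both excesses at $\tau$ are at least $-\gamma/9$. By Lemma 7, it suffices in the latter case to steer to a time at which all four players are unsatisfied. The excesses stay above $-\gamma$ during this steering.

None of $G,B,C$ occurs at time $\tau$. Our new blocks will use only $h$ and $o$, so none of these outcomes occurs during the steering. By (F4), this has two consequences. First, we may prescribe the shocks. Second, an unsatisfied team can adopt any pattern of home and away periods: an unsatisfied member first idles, which leaves all members unsatisfied.

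Suppose that $T_j$ is away in $a\ge1$ periods and the other team in at most $2a$. Under shock $j$ in all periods, each $i\in T_j$ has
$$k(u^i-v^i)\le-a(v-\varepsilon)+2a\varepsilon\le-k\gamma, \tag{2}$$
so $T_j$ is unsatisfied.

At time $\tau$ a team on guard is unsatisfied. If the other team is also unsatisfied, let both be away throughout the next block.

Otherwise the other team is away in $a\ge1$ periods. Let the unsatisfied team be away in $\min(2a,k)$ periods, and use (2) to make the other team unsatisfied. Exchange the roles and repeat. After at most $k+1$ rounds both teams are away throughout.

In either case all base payoffs are now $0$, and all four players are unsatisfied. ∎

*Proof of Lemma 9.* Call a time a *meeting* if players 2 and 3 are both unsatisfied. Consider the event that there are finitely many meetings. By the conditional Borel–Cantelli lemma, almost surely on this event, there is a time after which no steering of at most three steps leads to a meeting. We take such a play on which Lemma 11 also holds eventually, consider only late times, and derive a contradiction.

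Let $s$ denote the blocks of players 1, 2 and 3. Let $\underline u^i(s)$ be the least payoff of $i$ at $s$ over the bystander's blocks. Let $s[j]$ be obtained from $s$ by letting $j$ play her punishing action in every period. It does not depend on $s^j$.

*(i) At most one of players 1, 2 and 3 is unsatisfied at any time.* Otherwise two of them could idle, and (F4) would give a meeting.

*(ii) If $i\in\{2,3\}$ is unsatisfied, then her teammate is not idle, and the block of player 1 contains $b$ or $c$.* Otherwise letting $i$ idle would give a meeting. By (F5), any block of player $j$ of the kind just described satisfies
$$\underline u^i(s)\ge\underline u^i(s[j])+\gamma, \tag{3}$$
whatever the other blocks are.

*(iii) If $j\in\{1,2,3\}$ is unsatisfied at $t$ and $i\in\{2,3\}\setminus\{j\}$, then $z^i_t\le\underline u^i(s_t[j])+4/t$.* Otherwise steer to $s_t[j]$. The bystander is then unsatisfied, and next plays the block that is worst for $i$. This leaves $i$ unsatisfied. If $j\ne1$, then $j$ is idle and we have a meeting. If $j=1$, her block contains only $h$ and $o$, so letting $i$ idle gives a meeting.

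Start from a late time $t_1$ at which one of the three is unsatisfied. Let $j_n$ be the one who is unsatisfied at $t_n$, and let $t_{n+1}$ be the next time at which a different one is. These times are all finite. The two players other than $j_n$ keep their blocks throughout $[t_n,t_{n+1}]$, and their aspirations fall by at most $o(1)$ over this interval. Write $s=s_{t_{n+1}}$.

Suppose $j_n=i\in\{2,3\}$. By (ii) at time $t_n$, inequality (3) applies to $j=j_{n+1}$. Together with (iii) at time $t_{n+1}$, this gives
$$z^i_{t_{n+1}}\le\underline u^i(s)-\gamma+o(1).$$
The block $s^i$ guarantees $\underline u^i(s)$ throughout the interval, so by Lemma 11,
$$z^i_{t_{n+1}}\ge\min\big(z^i_{t_n},\underline u^i(s)\big)-o(1).$$
The minimum must therefore be $z^i_{t_n}$. Hence neither $z^2$ nor $z^3$ falls by more than $o(1)$ over any of the intervals.

Suppose next that $j_{n+1}=i\in\{2,3\}$. By (ii) at time $t_{n+1}$, inequality (3) applies to $j=j_n$. Also $s[j_n]=s_{t_n}[j_n]$. Using (iii) at time $t_n$, we get
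$$z^i_{t_{n+1}}\ge\underline u^i(s)\ge\underline u^i(s[j_n])+\gamma\ge z^i_{t_n}+\gamma-o(1).$$

At least one of any two consecutive $j_n$ belongs to $\{2,3\}$. So $z^2+z^3$ rises by at least $\gamma-o(1)$ over every two intervals. This is impossible, since it is bounded. ∎

*Proof of Theorem 2.* By Lemma 11, almost surely $e_1(t)\ge-\gamma/20$ for all large $t$. By Lemmas 8 and 9, almost surely $\mathbb P(R\mid\mathcal F_t)\ge q'$ infinitely often. By Lévy's zero–one law, $\mathbb P(R\mid\mathcal F_t)$ converges almost surely to the indicator of $R$. Hence $\mathbb P(R)=1$. ∎

### 5.5 Proof of Theorem 4(a)

Take $k_0$ from Proposition 10. Subtract the least element from all shocks. This does not affect the play. The shocks are now nonnegative, and they vanish with positive probability.

In this subsection $v^i$ is the pure maxmin payoff of player $i$. Put
$$\varphi(y)=\max_{s\in S}\min_i\,(u^i(s)-y^i),\qquad D^i_t=t(v^i-z^i_t).$$

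Every feasible point is weakly dominated by a mixture of two pure payoff vectors. Rounding the weights shows that it is dominated, up to $1/k$, by some $u(s)$. Undoing the shift of the shocks costs at most $\sigma$. So it suffices to prove that $\limsup\varphi(z_t)\le0$ almost surely.

Fix $\theta>0$. Call a time *bad* if some player is unsatisfied. The value $\varphi(z_t)$ rises only at bad times, and then by at most $2/t$.

**Step 1.** *Let $y\ge(v^1,v^2)$ weakly dominate a feasible point, and let $\varphi(y)>0$. Then from every profile, $\mathbb P_y$ can reach within $|S|$ steps a profile $s$ with $u(s)\gg y$*, where $\gg$ means strict inequality in both coordinates.

Suppose a minimal invariant set contains no such profile. Then it is not $S$, so at each of its profiles exactly one player redraws. In particular it is not a singleton. The redrawing player can hold the other to her maxmin payoff, so each player is the redrawing one at some profile of the set.

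Thus all four closed quadrants around $y$ contain feasible points. Hence $y\in F$, contrary to Proposition 10.

**Step 2.** *For every $K>0$ there are $M$ and $q>0$ with the following property. If $t$ is large and $D^1_t,D^2_t\le K$, then with probability at least $q$ the play reaches $\varphi(z)\le\theta$ within $M$ bad times.*

We maintain a vector $y$, initially $y^i=\max(v^i,z^i_t)$. Call $r(y^i-z^i_r)$ the *lag* of $i$ at time $r$. While $\varphi(y)>0$, a lag grows by at most $1$ per step.

If both lags are at most $K'$, we can steer any transition $s\to s'$ of $\mathbb P_y$, by a repetition device as in [1, footnote 6]. Repeat $s$ with zero shocks $\lceil K'/\varepsilon\rceil+1$ times. For a player with $u^i(s)\le y^i$, the quantity $r(u^i(s)-z^i_r)$ starts at no more than $K'$ and falls by $\varepsilon$ at each repetition. So all such players end up unsatisfied, and $s'$ can follow.

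If $\varphi(y)>0$, use Step 1 to steer to a profile $s$ with $u(s)\gg y$. Then let the play run. As long as $u(s)\gg z_r$, both players are satisfied and the lags decrease. At the first time that $u^i(s)\le z^i_r$ for some $i$, raise $y^i$ to $u^i(s)$. The new lag of $i$ is nonpositive.

Repeat this procedure. Each round strictly raises a coordinate of $y$ to the payoff of a profile, so $\varphi(y)\le0$ after at most $2|S|$ rounds. By induction, the lags, the number of steered steps and the number of bad times are bounded by constants. At the end $\varphi(z)\le O(1/t)\le\theta$.

**Step 3.** *There is $K$ such that, if $t$ is large, $D^i_t\le5\sqrt t$ and $n=\lceil t^{3/4}\rceil$, then $\mathbb P(D^i_{t+n}>K\mid\mathcal F_t)\le1/4$.*

Throughout $[t,t+n]$ we have $z^i\ge v^i-\varepsilon/2$. The increment of $D^i$ at time $r$ is $v^i-\varepsilon-u^i_r$. It is at most $1$, and it is below $-\varepsilon/2$ when $i$ is satisfied.

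Suppose $D^i_{t+n}>K$. Let $r$ be the last time in $[t,t+n]$ with $D^i_r\le0$, or $r=t$ if there is none. Put $l=t+n-r$. In both cases $D^i_r\le\varepsilon l/4$. If $i$ is unsatisfied $J$ times in $(r,t+n]$, then
$$K<\frac{\varepsilon l}4+J-\frac\varepsilon2(l-J),\qquad\text{so}\qquad J>\frac K2+\frac{\varepsilon l}8 .$$
Her first $J-1$ draws after $r$ all miss her maxmin block, since that block would keep her satisfied through $t+n$. The probability in question is therefore at most
$$\sum_{l\ge0}\big(1-1/|S^i|\big)^{K/2+\varepsilon l/8-1},$$
which is below $1/4$ for large $K$.

**Step 4.** An *attempt* that starts at time $t$ ends in success when $\varphi(z)\le\theta$. It ends in failure if more than $2t^{3/4}$ bad times occur first. During an attempt $\varphi(z)$ rises by at most $5t^{-1/4}$.

By Steps 2 and 3, an attempt that starts at a large $t$ with $D^1_t,D^2_t\le5\sqrt t$ succeeds with probability at least $q/2$. By Lemma 11, this condition almost surely holds for all large $t$.

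The probability that $\lfloor\theta r^{1/4}/5\rfloor$ consecutive attempts from time $r$ all meet this condition and fail is summable in $r$. So almost surely, from every large time $r$, the play reaches $\varphi(z)\le\theta$ before $\varphi(z)$ has risen by more than $\theta$. It follows that $\limsup\varphi(z_t)\le2\theta$. Let $\theta\to0$. ∎
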